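# Weak Data Extraction via Noisy Histogram Queries: A Jump in the Non-Adaptive Query Complexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how adversarial noise affects the number of histogram queries needed to guess a binary data set slightly better than chance. The analyst uses randomized non-adaptive queries, every count is perturbed by at most $\delta$, and an expected fraction $(1+\epsilon)/2$ of the $n$ items must be guessed correctly. Assume that $\epsilon\to0$, $\epsilon=n^{-\alpha+o(1)}$ with $0\le\alpha<1/4$, and $1+\delta=n^{\gamma+o(1)}$ with $0\le\gamma<1/2$. We find the optimal number of queries, including its leading constant, for all $\delta$ outside a polylogarithmic window around $\epsilon\sqrt n$. For $\alpha>0$ there are three phases. Noise up to $1/\epsilon$ is asymptotically free. The complexity then increases to $\frac\pi4\epsilon^2n$ as $\delta$ approaches the window. Across the window it doubles, and afterwards it remains at $\frac\pi2\epsilon^2n$. In this model, the dependence on $\epsilon$ in the packing bound of Chen and Wang can therefore be improved by a factor of order $\log(1/\epsilon)$, and by no more. For every fixed error fraction in $(0,1/2)$, we also show that the rate-distortion lower bound is not tight and that leaving part of the data unqueried is not optimal.**

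## I. Introduction

A curator who answers histogram queries may add noise to keep the individual records hidden. Chen and Wang [1] asked how many queries an analyst then needs to reconstruct $n$ items with at most $k_n$ errors, when each count is perturbed by at most $\delta_n$. Roughly, they showed that $\Theta(n/\log n)$ queries are necessary and sufficient when $\delta_n$ is well below $\sqrt{k_n}$, and that polynomially many do not suffice when it is well above.

Their result leaves open how much the analyst saves by accepting more errors. At $k_n=(1-\epsilon)n/2$, their packing bound [1, Theorem 3.2] contains the rate-distortion factor $1-H_b(\frac{1-\epsilon}2)=\Theta(\epsilon^2)$, whereas their achievability bound does not depend on $\epsilon$. Small $\epsilon$ is the regime in which individual records begin to leak, so it is where a curator would most like to know what the noise accomplishes.

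We answer this question for randomized non-adaptive querying. Let $\epsilon\to0$, with $\epsilon$ polynomially larger than $n^{-1/4}$ and $\delta$ polynomially smaller than $\sqrt n$. The optimal query complexity behaves as follows.

1) If $\delta\le\epsilon\sqrt n/\ln^3n$, it is asymptotic to
$$\frac\pi2\epsilon^2n\cdot\frac{\ln(1/\epsilon^2)}{\ln\big(n/(1+\epsilon^2\delta^2)\big)}.$$
2) If $\delta\ge\epsilon\sqrt n\ln^3n$, it is asymptotic to $\frac\pi2\epsilon^2n$.

For polynomially small $\epsilon$, the first expression reaches only half of the second. Hence there is a phase transition at $\delta\approx\epsilon\sqrt n$, far below the boundary $\delta\approx\sqrt{k_n}$ of [1].

The transition occurs where the integrality of the data stops being useful. For achievability, each query superposes two layers of block sums. The first is decoded using integrality, and the second is estimated linearly from the residual. For the converse, we show that predicting the items forces the information in the responses to grow at a certain rate as items are added to the data set. Once $\delta^2$ sufficiently exceeds the number of queries, it can grow essentially no faster than it would for Gaussian data.

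*Related Works:* For $\delta_n=n^\gamma$ and $k_n=n^\kappa$ with $0<2\gamma\le\kappa<1$, Li and Wang [2] placed the complexity between $2$ and $8$ times $n/((1-2\gamma)\log_2n)$. Their results concern a vanishing error fraction. Guessing slightly better than chance has been studied as overfitting of a test set [3]–[5]. For binary labels and exact responses, these works give $O(\epsilon^2n)$ queries and a lower bound of $\Omega(\epsilon^2n/\log n)$, the latter also for adaptive queries. Acharya and Suresh [5] removed the logarithmic gap for a single query and asked about more queries. We close it in the non-adaptive case, although our main subject is the dependence on the noise. For encoders that are linear over $\mathbb F_2$, Ancheta showed that the best way to compress fair bits is to keep some and guess the others; see Wu [6] for an account and for biased sources.

Several ingredients come from earlier work. Guessing the majority in each block appears in [5]. Hadamard queries are used against noise in [2], [7], and superposing digital and analog signals is familiar from source-channel coding [8]. Our converse uses the area theorem [9], the variance-drop argument behind the monotonicity of Fisher information [10], the proof of the $2/\pi$ theorem [11], and a positivity argument that Banaszczyk used for lattices [12].

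*Notations:* $[n]=\{1,\dots,n\}$, and $H_b$ is the binary entropy in bits. Other information quantities are in nats unless stated otherwise. $C$ denotes an absolute constant that may change between occurrences. We often drop the subscript $n$.

## II. Problem Formulation

### A. Data Set, Queries, and Responses

Write the two categories as $\pm1$, so that the data set is $\boldsymbol x\in\{\pm1\}^n$. The rows of $\mathbf Q\in\{0,1\}^{T\times n}$ indicate the queried subsets. Knowing the number of $+1$'s in a subset within $\delta$ is the same as knowing its sum within $2\delta$. The response is therefore
$$\boldsymbol y=\mathbf Q\boldsymbol x+\boldsymbol e,\qquad \boldsymbol e\in\mathbb R^T,\quad\|\boldsymbol e\|_\infty\le2\delta .$$

### B. Criterion of Data Extraction

A *scheme* consists of a random query matrix and a decoder $\boldsymbol y\mapsto\hat{\boldsymbol x}\in\{\pm1\}^n$, which share their randomness. The curator may know both this randomness and $\boldsymbol x$. Let $d$ denote Hamming distance.

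*Definition 2.1 (Optimal Query Complexity):* $\bar T_n(k,\delta)$ is the least number of queries in a scheme such that
$$\mathbb E\Big[\max_{\|\boldsymbol e\|_\infty\le2\delta}d(\boldsymbol x,\hat{\boldsymbol x})\Big]\le k\quad\text{for every }\boldsymbol x .$$

A matrix that is recoverable in the sense of [1] gives such a scheme: output any data set consistent with $\boldsymbol y$. Our lower bounds thus apply to the deterministic complexity $T_n^*$ of [1] as well. Our upper bounds use randomization.

*Definition 2.2 (Weak Extraction Regime):* This is the regime in which $k_n=(1-\epsilon_n)n/2$ and
$$\epsilon_n\to0,\qquad\epsilon_n=n^{-\alpha+o(1)},\qquad1+\delta_n=n^{\gamma+o(1)},$$
for constants $\alpha,\gamma\in[0,\frac12)$. In it we put
$$M=\frac\pi2\epsilon^2n,\qquad\rho=\frac{\ln(1/\epsilon^2)}{\ln\big(n/(1+\epsilon^2\delta^2)\big)} .$$

Note that $d(\boldsymbol x,\hat{\boldsymbol x})\le k_n$ is equivalent to $\langle\boldsymbol x,\hat{\boldsymbol x}\rangle\ge\epsilon n$, and that the denominator of $\rho$ is $\Theta(\ln n)$.

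## III. Main Results

### A. Achievability

*Theorem 3.1 (Layered Querying):* In the weak extraction regime:

1) $\bar T_n\le(1+o(1))M$.
2) If $\alpha<1/4$ and $\delta\le\epsilon\sqrt n/\ln^3n$, then $\bar T_n\le(1+o(1))\rho M$.

The proof is in Section IV. The decoder for part 2 uses exhaustive search.

### B. Lower Bounds on Query Complexity

*Theorem 3.2 (Subsampling Lower Bound):* In the weak extraction regime, $\bar T_n\ge(1-o(1))\rho M$.

*Theorem 3.3 (Smoothing Lower Bound):* In the weak extraction regime, if $\delta\ge\epsilon\sqrt n\ln^3n$, then $\bar T_n\ge(1-o(1))M$.

Both are proved in Section V. They hold even if the data set is uniformly random and the noise is independent of it.

### C. Fundamental Limit

*Corollary 3.1:* In the weak extraction regime with $\alpha<1/4$,
$$\bar T_n\sim\begin{cases}\rho M,&\delta\le\epsilon\sqrt n/\ln^3n,\\ M,&\delta\ge\epsilon\sqrt n\ln^3n.\end{cases}$$

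*Remark 3.1:* If $0<\alpha<1/4$ and $\delta=\epsilon\sqrt n/\ln^3n$, then $\rho\to1/2$. Thus the complexity doubles when the noise grows by a factor $\ln^6n$. For example, with $\epsilon=n^{-1/8}$ and $\delta=n^\gamma$,
$$\frac{\bar T_n}{M}\to\begin{cases}1/4,&0\le\gamma\le1/8,\\ 1/(5-8\gamma),&1/8\le\gamma<3/8,\\ 1,&3/8<\gamma<1/2.\end{cases}$$

We next consider a fixed error fraction $D$. Fix $\gamma\in[0,\frac12)$. Over all noise sequences with $1+\delta_n=n^{\gamma+o(1)}$, let $\underline R(D)$ be the infimum of the lower limits, and $\overline R(D)$ the supremum of the upper limits, of
$$\bar T_n(Dn,\delta_n)\Big/\frac{2n}{(1-2\gamma)\log_2n}.$$
There are two natural candidates for these limits. Rate-distortion theory suggests $1-H_b(D)$. Extracting some items and guessing the rest suggests $1-2D$. Neither is correct at any $D$.

*Theorem 3.4 (Constant Error Fraction):* For every $D\in(0,\frac12)$,
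$$1-H_b(D)<\underline R(D)\le\overline R(D)<1-2D,\qquad\underline R(D)\ge1-6D .$$
As $\epsilon=1-2D\to0$, both $\underline R(D)$ and $\overline R(D)$ are asymptotic to $\frac\pi2\epsilon^2\log_2(1/\epsilon)$.

In particular, a small error fraction $D$ saves a fraction $\Theta(D)$ of the queries, rather than $\Theta(D\log(1/D))$. The proof is in Appendix B.

## IV. Achievability via Layered Querying

We use two standard forms of the Berry–Esseen theorem [13].

*Fact 4.1:* Let $W$ be a sum of independent centered variables, each bounded by $K$ in absolute value. Let $G$ be a centered Gaussian with the same variance $v>0$. Then $|\mathbb E\phi(W)-\mathbb E\phi(G)|\le CK$ for every 1-Lipschitz $\phi$, and the two distribution functions differ by at most $CK/\sqrt v$.

### A. Reduction to Block Sums

Fix $\eta\in(0,\frac14)$, and put $m=\lceil(1+\eta)^2M\rceil$ and $b=n/m$. Then $b=\Theta(\epsilon^{-2})$ and $\epsilon^2b\le2/\pi$. Assign the items independently and uniformly to $m$ blocks. Let $u_j$ be the sum of the data in block $j$.

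One query gives an estimate $\tilde\Sigma$ of $\Sigma=\sum_ix_i$ with error at most $2\delta=o(\epsilon n)$. If $|\tilde\Sigma|\ge2\epsilon n$, the analyst assigns its sign to every item and obtains correlation at least $(2-o(1))\epsilon n$. This always happens when $|\Sigma|>3\epsilon n$. We may therefore assume $|\Sigma|\le3\epsilon n$ in analyzing the other branch.

Each $u_j$ has mean $\bar u=\Sigma/m$ and variance $b(1-1/m)$. Shifting a centered Gaussian cannot decrease its mean absolute value. Hence Fact 4.1 gives
$$\mathbb E\|\boldsymbol u\|_1\ge(1-o(1))\,m\sqrt{2b/\pi}\ge(1+\eta-o(1))\epsilon n .$$
Moving one item changes $\|\boldsymbol u\|_1$ by at most 2. By the bounded differences inequality, $\|\boldsymbol u\|_1\ge(1+\eta/2)\epsilon n$ except with probability $e^{-\Omega(\epsilon^2n)}$.

Given an estimate $\hat{\boldsymbol u}$, the analyst labels all of block $j$ with the sign of $\hat u_j$. Then
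$$\langle\boldsymbol x,\hat{\boldsymbol x}\rangle\ge\|\boldsymbol u\|_1-2\|\hat{\boldsymbol u}-\boldsymbol u\|_1\ge\|\boldsymbol u\|_1-2\sqrt m\,\|\hat{\boldsymbol u}-\boldsymbol u\|_2 .$$
A failure event of probability $o(\epsilon)$ costs $o(\epsilon n)$ in expected correlation. So it suffices to guarantee, with probability $1-o(\epsilon)$ and simultaneously for all admissible noise, that
$$\|\hat{\boldsymbol u}-\boldsymbol u\|_2^2=o(n).\tag{1}$$

### B. The Analog Layer

Let $s$ be the least power of two with $s\ge(1+\delta^2/b)\ln n$. Delete the all-one column of the Sylvester Hadamard matrix of order $s$, and call the result $\mathbf H$. Write $\mathbf J$ for an all-one matrix of the appropriate size. Then $(\mathbf H+\mathbf J)/2$ has entries in $\{0,1\}$, and $\mathbf H^\intercal(\mathbf H+\mathbf J)=s\mathbf I$.

Let $\mathbf P$ be block diagonal, with copies of $(\mathbf H+\mathbf J)/2$ on the diagonal. Then
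$$2\mathbf P\text{ has a left inverse of operator norm }s^{-1/2}.\tag{2}$$

Take $\lceil m/(s-1)\rceil$ copies, padding with empty blocks, and query the unions of blocks indicated by the rows. Since $s\to\infty$ and $s=o(m)$, this takes $(1+o(1))m$ queries. By (2), the squared error is $O(\delta^2m/s)=O(n/\ln n)$, so (1) holds. Letting $\eta\to0$ proves part 1 of Theorem 3.1.

### C. Adding the Digital Layer

Assume now the conditions of part 2, and set
$$\Delta=\sqrt{sb}\,\ln n,\qquad r_0=\rho m/\ln^2n .$$
We claim that
$$\Delta^2=o(r_0),\qquad\rho\ln(r_0/\Delta^2)\to\infty,\qquad\rho\le\tfrac12+o(1).\tag{3}$$
Indeed, $\Delta^2\le2(b+\delta^2)\ln^3n$.

- If $\alpha>0$, then $\rho=\Theta(1)$. The first two claims follow from $\alpha<1/4$ and $\delta^2\le\epsilon^2n/\ln^6n$.
- If $\alpha=0$, they follow from $r_0/\Delta^2\ge n^{1-2\gamma-o(1)}$ and $\rho\ln n\to\infty$.

For the third claim, $\rho\to2\alpha/(1-2\max\{\gamma-\alpha,0\})$, where $\alpha<1/4$ and $\alpha+\gamma\le1/2$.

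Let $T$ be the least multiple of $s$ with $T\ge(1+\eta)\rho m$. Since $s\le\Delta^2$, (3) gives $T\sim(1+\eta)\rho m$. Declare $m_2=T(1-1/s)$ blocks *analog*, with sums $\boldsymbol u^a$. The other $m_1=m-m_2\ge m/3$ blocks are *digital*, with sums $\boldsymbol u^d$.

Draw $\mathbf R\in\{\pm1\}^{T\times m_1}$ uniformly, independently of the blocks. Query the unions of blocks indicated by the rows of
$$\big[\,(\mathbf R+\mathbf J)/2\quad\mathbf P\,\big],$$
where $\mathbf P$ now has $T$ rows. Also query the union of all digital blocks.

The analyst doubles the $T$ responses, subtracts the reported digital total from each, and subtracts $2\mathbf P\mathbf 1\tilde\Sigma/m$. The result is
$$\boldsymbol y'=\mathbf R\boldsymbol u^d+\boldsymbol w+\boldsymbol e',\qquad\boldsymbol w=2\mathbf P(\boldsymbol u^a-\bar u\mathbf 1),\qquad\|\boldsymbol e'\|_\infty\le10\delta .$$

*Lemma 4.1:* With probability $1-o(\epsilon)$, all of the following hold.

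- (a) $\|\boldsymbol u\|_2^2\le8n$, $\|\boldsymbol u\|_\infty\le\Delta$, and $\|\boldsymbol w\|_\infty\le\Delta$.
- (b) Every integer vector $\boldsymbol z$ with $r_0<\|\boldsymbol z\|_2^2\le32n$ and $\|\boldsymbol z\|_\infty\le2\Delta$ satisfies $\|\mathbf R\boldsymbol z\|_2>4\Delta\sqrt T$.
- (c) Every $\boldsymbol z$ with at most $r_0$ nonzero entries satisfies $\|\mathbf R\boldsymbol z\|_2^2\ge\frac T2\|\boldsymbol z\|_2^2$.
- (d) $\|\mathbf R^\intercal\boldsymbol w\|_\infty\le T/8$.

The proof is in Appendix A. None of these events involves the curator's noise.

Let $\hat{\boldsymbol u}^d$ minimize $\|\boldsymbol y'-\mathbf R\boldsymbol v\|_2$ over integer vectors with $\|\boldsymbol v\|_2^2\le8n$ and $\|\boldsymbol v\|_\infty\le\Delta$. Put $\boldsymbol z=\boldsymbol u^d-\hat{\boldsymbol u}^d$. By (a), the true vector is feasible. Since $10\delta\le\Delta$ for large $n$,
$$\|\mathbf R\boldsymbol z+\boldsymbol w+\boldsymbol e'\|_2\le\|\boldsymbol w+\boldsymbol e'\|_2\le2\Delta\sqrt T.\tag{4}$$
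Now (b) forces $\|\boldsymbol z\|_2^2\le r_0$. As $\boldsymbol z$ is integral, it has at most $r_0$ nonzero entries, and $\|\boldsymbol z\|_1\le\|\boldsymbol z\|_2^2$. Square the first inequality in (4), and apply (d) and then (c):
$$\|\mathbf R\boldsymbol z\|_2^2\le\tfrac T4\|\boldsymbol z\|_1+2\|\mathbf R\boldsymbol z\|_2\|\boldsymbol e'\|_2\le\tfrac12\|\mathbf R\boldsymbol z\|_2^2+2\|\mathbf R\boldsymbol z\|_2\|\boldsymbol e'\|_2 .$$
Thus $\|\mathbf R\boldsymbol z\|_2\le40\delta\sqrt T$ and $\|\boldsymbol z\|_2^2=O(\delta^2)=o(n)$. The size of the analog layer has dropped out of the error.

The residual $\boldsymbol y'-\mathbf R\hat{\boldsymbol u}^d$ is therefore within $50\delta\sqrt T$ of $\boldsymbol w$. Apply the left inverse in (2) and add $\tilde\Sigma/m$ to each entry. This estimates $\boldsymbol u^a$ with squared error $O(\delta^2T/s+\delta^2/m)=o(n)$.

Hence (1) holds with $T+2$ queries. Letting $\eta\to0$ proves part 2. ■

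## V. Proofs of the Lower Bounds

Consider a scheme with tolerance $k$. We may assume that it has $T\le n$ queries. Let $X$ be uniform on $\{\pm1\}^n$, and let
$$Y=\mathbf QX+N,\qquad N\sim\mathcal N(0,\sigma^2\mathbf I),\qquad\sigma\in\{0,\ \delta/\ln n\}.$$
This noise is admissible except with probability $n^{-\omega(1)}$. Fix the analyst's randomness by averaging, and replace the decoder by the coordinatewise maximum a posteriori rules $g_i(Y)\in\{\pm1\}$. Then
$$a_i:=\mathbb E[X_ig_i(Y)]\in[0,1],\qquad\frac1n\sum_ia_i\ge1-\frac{2k}n-n^{-\omega(1)} .\tag{5}$$

### A. Information in a Subsample

For an integer $t\ge1$, write $N=N_1+\dots+N_t$ with i.i.d. Gaussian summands. Let $\boldsymbol q_j$ be the $j$-th *column* of $\mathbf Q$. For $S\subseteq[n]$, define
$$Y_S=\sum_{j\in S}X_j\boldsymbol q_j+N_1,\qquad f(S)=I(X_S;Y_S).$$
Let $F(p)=\mathbb Ef(S)$, where $S$ contains each item independently with probability $p$. The chain rule gives $f(S\cup i)-f(S)=I(X_i;Y_{S\cup i})$ for $i\notin S$. Differentiating the polynomial $F$ yields the area identity
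$$F'(p)=\sum_iJ_i(p),\qquad J_i(p)=\mathbb E_S\,I(X_i;Y_{S\cup i}),\tag{6}$$
where $S$ now samples $[n]\setminus\{i\}$ at rate $p$. Note that $F(0)=0$ and $J_i\ge0$.

We use the decoder for $Y$ to build an estimator for $Y_{S\cup i}$. Put
$$Z_S=\mathbb E[g_i(Y)\mid X_{S\cup i},N_1],\qquad V_S=\mathbb E\operatorname{Var}(Z_S\mid X_i).$$
Since $Y-Y_{S\cup i}$ is independent of $(X_{S\cup i},N_1)$, the variable $Z_S$ is a function of $Y_{S\cup i}$ alone. Moreover, $\mathbb E[X_iZ_S]=a_i$ and $\operatorname{Var}Z_S=a_i^2+V_S$. The Pinsker and Cauchy–Schwarz inequalities give, with $0/0=0$,
$$2I(X_i;Y_{S\cup i})\ge\mathbb E\big[\mathbb E[X_i\mid Y_{S\cup i}]^2\big]\ge\frac{a_i^2}{a_i^2+V_S}.\tag{7}$$

Let $g^\pm$ be $g_i(Y)$ with $X_i$ fixed to $\pm1$. Take its orthogonal (Efron–Stein) decomposition in the independent variables $(X_j)_{j\ne i},N_1,\dots,N_t$. The squared norms of the components sum to 1. By symmetry, those involving $N_1$ and no other noise summand have total squared norm at most $1/t$. Those involving no noise have the form $\hat g^\pm(U)\prod_{j\in U}X_j$. Therefore
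$$V_S\le\frac1t+\frac12\sum_\pm\sum_{\emptyset\ne U\subseteq S}\hat g^\pm(U)^2.\tag{8}$$

*Lemma 5.1:* For each $\eta\in(0,1)$ there is $p_1\in(0,1)$, depending only on $\eta$, such that for $p\le p_1$,
$$J_i(p)\ge\frac{1-\eta}2\cdot\frac{a_i^2}{a_i^2+2p/\pi+1/t}.$$

*Proof.* For $\tau>0$, let $\mathcal B$ consist of those $j$ for which $|\hat g^\pm(\{j\})|>\tau$ for some sign. Then $|\mathcal B|\le2/\tau^2$. Fix a sign, and put $c_j=\hat g^\pm(\{j\})$ and $W=\sum_{j\notin\mathcal B}c_j^2$. By Fact 4.1,
$$W=\mathbb E\Big[g^\pm\sum_{j\notin\mathcal B}c_jX_j\Big]\le\mathbb E\Big|\sum_{j\notin\mathcal B}c_jX_j\Big|\le\sqrt{2W/\pi}+C\tau .$$
Hence $W\le2/\pi+2C\tau$.

The event $S\cap\mathcal B=\emptyset$ has probability at least $1-2p/\tau^2$. Conditional on it, (8) bounds the mean of $V_S$ by $1/t+p(2/\pi+2C\tau)+p^2$. Apply Jensen's inequality to (7) on this event. Choosing first $\tau$ and then $p_1$ small proves the lemma. ■

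*Lemma 5.2:* Suppose that $\frac1n\sum_ia_i\ge\epsilon>0$ and $t\le\epsilon^{-2}$. As $t\to\infty$, uniformly in all other parameters,
$$F(1)-F(1/t)\ge(1-o(1))\frac\pi4\epsilon^2n\ln t .$$

*Proof.* Integrate Lemma 5.1 over $[1/t,p_1]$ and use (6):
$$F(1)-F(1/t)\ge(1-\eta)\frac\pi4\sum_ia_i^2L(a_i),\qquad L(a)=\ln\frac{a^2+p_1/2}{a^2+2/t}.$$
For large $t$, we have $L\ge c$ on $[0,1]$, where $c=c(\eta)>0$. There are two cases.

- If $a\le(\ln t)^2/\sqrt t$, then $L(a)\ge(1-\eta)\ln t$, and $a^2\ge2a\epsilon-\epsilon^2$.
- Otherwise $a>\epsilon(\ln t)^2$, so $a^2L(a)\ge ca\epsilon(\ln t)^2\ge2a\epsilon\ln t$.

In both cases $a^2L(a)\ge(1-\eta)(2a\epsilon-\epsilon^2)\ln t$. Sum over $i$ and let $\eta\to0$. ■

By (5), the lemma applies in the weak extraction regime with $\epsilon-n^{-\omega(1)}$ in place of $\epsilon$. This affects only the $o(1)$ term.

### B. Proof of Theorem 3.2

The entropy bound for a binomial variable and the capacity bound for a Gaussian channel give
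$$F(1)\le\begin{cases}\frac T2(\ln n+C),&\sigma=0,\\[2pt] \frac T2\ln(1+nt/\sigma^2),&\sigma>0.\end{cases}\tag{9}$$
Take $t=\lfloor\epsilon^{-2}\rfloor$. Choose $\sigma=0$ if $\gamma\le\alpha$, and $\sigma=\delta/\ln n$ otherwise. In either case, Lemma 5.2 and (9) yield
$$(1-o(1))\frac M2\ln\frac1{\epsilon^2}\le F(1)\le(1+o(1))\frac T2\ln\frac n{1+\epsilon^2\delta^2}.$$
This is the required bound. ■

### C. Proof of Theorem 3.3

At higher noise levels we can bound the increment of $F$ directly.

*Lemma 5.3:* If $\nu:=\sigma^2/t\ge T\ln(4n)$, then for $0<p\le1$,
$$F(1)-F(p)\le\frac T2\ln\frac ep+\ln2 .$$

*Proof.* Let $h$ denote differential entropy, and put $\mathbf\Gamma=\mathbf Q\mathbf Q^\intercal+\nu\mathbf I$. Then $F(1)-F(p)=h(Y_{[n]})-\mathbb E_Sh(Y_S)$. Since the Gaussian maximizes entropy for a given covariance,
$$h(Y_{[n]})\le\tfrac T2\ln(2\pi e)+\tfrac12\ln\det\mathbf\Gamma.\tag{10}$$
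Let $\phi_S$ be the density of $Y_S$. Jensen's inequality and Plancherel's identity give
$$\mathbb E_Sh(Y_S)\ge-\ln\mathbb E_S\!\int\phi_S^2=T\ln(2\pi)-\ln\Lambda,\tag{11}$$
where
$$\Lambda=\int_{\mathbb R^T}\Phi(\xi)e^{-\nu\|\xi\|^2}d\xi,\qquad\Phi(\xi)=\prod_j\big(1-p\sin^2\langle\boldsymbol q_j,\xi\rangle\big).$$

The function $\Phi$ is nonnegative. It is also the characteristic function of a symmetric random vector $W$, because $1-p\sin^2\theta=1-\frac p2+\frac p2\cos2\theta$. For every $\boldsymbol c\in\mathbb R^T$, it follows that
$$\int\Phi(\xi)e^{-\nu\|\xi-\boldsymbol c\|^2}d\xi=(\pi/\nu)^{T/2}\,\mathbb E\big[\cos\langle W,\boldsymbol c\rangle\,e^{-\|W\|^2/(4\nu)}\big]\le\Lambda .$$

Give $\xi$ the probability density $\Phi(\xi)e^{-\nu\|\xi\|^2}/\Lambda$. The last inequality says that $\mathbb Ee^{2\nu\langle\boldsymbol c,\xi\rangle}\le e^{\nu\|\boldsymbol c\|^2}$. For a nonzero column, take $\boldsymbol c=\pm\boldsymbol q_j/\|\boldsymbol q_j\|^2$. Since $\|\boldsymbol q_j\|^2\le T$, Markov's inequality gives
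$$\mathbb P(|\langle\boldsymbol q_j,\xi\rangle|>1)\le2e^{-\nu/\|\boldsymbol q_j\|^2}\le\frac1{2n}.$$

At least half of $\Lambda$ therefore comes from the set where $|\langle\boldsymbol q_j,\xi\rangle|\le1$ for all $j$. Using $\sin^2\theta\ge\theta^2/2$ for $|\theta|\le1$, we obtain
$$\Lambda\le2\int e^{-\frac p2\xi^\intercal\mathbf\Gamma\xi}d\xi=2(2\pi/p)^{T/2}(\det\mathbf\Gamma)^{-1/2}.$$
Substitute this into (11) and subtract from (10). The determinants cancel, and the lemma follows. ■

To prove Theorem 3.3, we may assume $T\le M$. Its hypothesis and $\gamma<1/2$ force $\alpha>0$, so $t=\lfloor\ln n\rfloor$ satisfies $t\le\epsilon^{-2}$ for large $n$. With $\sigma=\delta/\ln n$, we have $\nu\ge\epsilon^2n\ln^3n\ge T\ln(4n)$. Lemmas 5.2 and 5.3 now give
$$(1-o(1))\frac M2\ln t\le\frac T2(1+\ln t)+\ln2 .$$
Hence $T\ge(1-o(1))M$. ■

## VI. Extension

At the same tolerance $k_n$, the lower bounds hold for every alphabet with at least two letters. Restrict the data to two letters, and let the curator derive the second noisy count from the first.

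When $\sigma=0$, Section V-A and the entropy estimates in Appendix B use only that $Y$ is a sum of independent contributions, one per item. They therefore apply to $Y=\sum_{j:X_j=1}q_j$, with the $q_j$ in any abelian group. If such a sum permits decoding with bit error rate $D\in(0,\frac12)$, its entropy is at least $n\max\{1-6D,\ 1-H_b(D)+c(D)\}$ bits, where $c(D)>0$ does not depend on the group.

Some cases remain open. For $1/4\le\alpha<1/2$ and noise below the window, and for noise inside the window, Theorems 3.1 and 3.2 determine $\bar T_n$ only within a factor $2+o(1)$. We have not found the exact rate at a fixed $D$, and our lower bounds do not cover adaptive queries.

## Appendix A: Proof of Lemma 4.1

*(a)* We have
$$\|\boldsymbol u\|_2^2=n+2\sum_{i<l}x_ix_l\mathbb 1\{i,l\text{ share a block}\},$$
and the indicators are pairwise independent. The mean is at most $n+\Sigma^2/m\le(1+18/\pi)n<7n$, and the variance is at most $2n^2/m$. By Chebyshev's inequality, the first assertion fails with probability at most $2/m$. This is $o(\epsilon)$ because $\alpha<1/4$.

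Each $w_l$ and each $u_j-\bar u$ is a sum of independent centered terms bounded by 2, with total variance at most $4sb$. By Bernstein's inequality, each exceeds $\Delta/2$ in absolute value with probability $n^{-\omega(1)}$. Also $|\bar u|\le3\epsilon b\le3\sqrt b\le\Delta/2$. A union bound completes (a).

*(b)* Fix an eligible $\boldsymbol z$ and a row $\boldsymbol r$ of $\mathbf R$. By Fact 4.1, $\langle\boldsymbol r,\boldsymbol z\rangle$ lies in any given interval of length $\Delta$ with probability at most $C\Delta/\|\boldsymbol z\|_2$. Markov's inequality and a sum over such intervals give
$$\mathbb P\big(\|\mathbf R\boldsymbol z\|_2\le4\Delta\sqrt T\big)\le e^{16T}\big(\mathbb Ee^{-\langle\boldsymbol r,\boldsymbol z\rangle^2/\Delta^2}\big)^T\le(C\Delta/\|\boldsymbol z\|_2)^T.$$

The number of integer vectors with $\|\boldsymbol z\|_2^2\le r$ is at most the volume of a ball of radius $\sqrt r+\sqrt{m_1}/2$. Since $m_1\ge m/3$, this is at most $(C(1+r/m))^{m_1/2}$. The shell $r/2<\|\boldsymbol z\|_2^2\le r$ thus contains a counterexample with probability at most $e^{\Psi(r)}$, where
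$$\Psi(r)=\frac{m_1}2\ln\Big(1+\frac rm\Big)-\frac T2\ln\frac r{\Delta^2}+Cm .$$

This function is convex in $\ln r$, so its maximum on $[r_0,32n]$ is at an endpoint. By (3), $\Psi(r_0)=-\omega(m)$. At the other endpoint, $m_1=m-T+T/s$ gives
$$2\Psi(32n)=m\ln b-T\ln\frac{nb}{\Delta^2}+o(m\ln b).$$
Here
$$\ln\frac{nb}{\Delta^2}=\ln\frac n{s\ln^2n}\sim\ln\frac n{1+\epsilon^2\delta^2}\sim\frac{\ln b}\rho .$$
Hence $2\Psi(32n)=-(\eta+o(1))m\ln b$. A union bound over $O(\ln n)$ dyadic shells proves (b), with failure probability $e^{-\omega(m)}$.

*(c)* By [14], there is an absolute $c>0$ with the following property. With probability at least $1-2e^{-cT}$, the inequality in (c) holds for all vectors with at most $cT/\ln m_1$ nonzero entries. This suffices because $r_0\le T/\ln^2n$.

*(d)* Condition on a block assignment satisfying (a). Then $\boldsymbol w$ is fixed and $\|\boldsymbol w\|_2^2\le T\Delta^2$. Hoeffding's inequality bounds the failure probability by $2m_1e^{-T/(128\Delta^2)}$, which is $n^{-\omega(1)}$ by (3). ■

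## Appendix B: Proof of Theorem 3.4

### A. Preliminaries

Use the notation of Section V with a fixed $t$. Take $\sigma=0$ if $\gamma=0$, and $\sigma=\delta/\ln n$ otherwise. By (6) and (9), the normalized query complexity is at least
$$\frac{1-o(1)}{n\ln2}\sum_i\int_0^1J_i(p)\,dp.\tag{12}$$
The error probabilities $D_i=(1-a_i)/2$ lie in $[0,\frac12]$ and have average at most $D+o(1)$.

Let $h_2=(\ln2)H_b$ and $\psi(v)=v(\sqrt2+\ln(1/v))$. The function $\psi$ is increasing and concave on $[0,1]$. For $v=\zeta(1-\zeta)$, the inequality $\ln(1/\zeta)\le(1-\zeta)/\sqrt\zeta$ gives
$$h_2(\zeta)=v\ln\frac1v+\zeta^2\ln\frac1\zeta+(1-\zeta)^2\ln\frac1{1-\zeta}\le\psi(v).$$
Apply this to the posterior probability that $X_i=1$. By Jensen's inequality,
$$J_i(p)\ge\ln2-\psi(v_i(p)),\qquad v_i(p)=\tfrac14\,\mathbb E_S\mathbb E\operatorname{Var}(X_i\mid Y_{S\cup i}).\tag{13}$$

### B. The Bound $1-6D$

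Take $t=3$. Let $\chi^\pm$ be the indicator that $g^\pm\ne\pm1$. Its mean $D^\pm$ satisfies $D^++D^-=2D_i$. Using $Z_S$ as an estimator of $X_i$ gives
$$v_i(p)\le\frac12\sum_\pm\mathbb E_S\mathbb E\big[\mathbb E[\chi^\pm\mid X_S,N_1]^2\big].$$

Expand $\chi^\pm$ in the Walsh–Hermite basis of $((X_j)_{j\ne i},N)$. In the expression above, a squared coefficient of Walsh degree $l$ and Hermite degree $l'$ receives weight $p^l3^{-l'}\le\theta^{l+l'}$, where $\theta=\max\{p,1/3\}$.

Hypercontractivity for products of fair bits and Gaussians [15] bounds the sum of the squared coefficients, weighted by $\theta^{\text{degree}}$, by $\|\chi^\pm\|_{1+\theta}^2=(D^\pm)^{2/(1+\theta)}$. Since $2/(1+\theta)\ge1+(1-p)/2$,
$$v_i(p)\le D_i(2D_i)^{(1-p)/2}.$$

Put $u=\frac12\ln\frac1{2D_i}$, treating $D_i\in\{0,\frac12\}$ by continuity. Substituting $z=1-p$,
$$\int_0^1\psi(v_i(p))\,dp\le D_i\int_0^1e^{-uz}\big(\sqrt2+\ln2+2u+2uz\big)dz\le\frac52D_i(1-e^{-u})\Big(1+\frac1u\Big).$$
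The last step uses $\sqrt2+\ln2<\frac52$ and $\int_0^1ze^{-uz}dz\le\frac12\int_0^1e^{-uz}dz$.

We have $(1-e^{-u})(1+1/u)\le3/2$. This is immediate for $u\ge2$, and follows from $1-e^{-u}\le u/(1+u/2)$ for $u\le2$. The integral is thus at most $\frac{15}4D_i\le(6\ln2)D_i$. By (12) and (13), $\underline R(D)\ge1-6D$.

### C. Strict Improvement of the Rate-Distortion Bound

Since $Y$ is obtained from $Y_{S\cup i}$ by adding an independent vector, data processing and Fano's inequality give $J_i(p)\ge\ln2-h_2(D_i)$ for every $p$. Let $\lambda$ be the tangent line to $\ln2-h_2$ at $D$, and let $\mathcal K=[D/2,\ D/2+1/4]$.

If $D_i\notin\mathcal K$, strict convexity gives $\int_0^1J_i\ge\lambda(D_i)+c_1$ for some $c_1=c_1(D)>0$.

If $D_i\in\mathcal K$, then $a_i\ge\frac12-D$. By (7) and (8), $4v_i(p)\le(p+1/t)/a_i^2$. Choose $t$, depending only on $D$, so large that this implies $\psi(v_i(p))\le h_2(D/2)/2$ for all $p\le1/t$. Then (13) gives
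$$\int_0^1J_i\ge\ln2-h_2(D_i)+\frac{h_2(D/2)}{2t}\ge\lambda(D_i)+\frac{h_2(D/2)}{2t}.$$

The function $\lambda$ is affine and decreasing. Averaging over $i$ in (12) therefore proves $\underline R(D)>1-H_b(D)$.

### D. The Limit $D\to1/2$

Suppose that either claimed asymptotic failed by a fixed factor along a sequence $\epsilon^{(j)}\to0$. Choose sizes $n_j$ and noise levels $\delta^{(j)}$ witnessing the failure. By taking $n_j$ increasing and sufficiently large, we can arrange that
$$\frac{\ln(1/\epsilon^{(j)})}{\ln n_j}\to0,\qquad\frac{\ln(1+\delta^{(j)})}{\ln n_j}\to\gamma .$$
These parameters extend to a sequence in the weak extraction regime with $\alpha=0$. The first case of Corollary 3.1 applies to it and gives a contradiction.

### E. The Bound $\overline R(D)<1-2D$

First, $\overline R(D)\le1$ for each $D>0$. Query the whole set and the rows of $(\mathbf R+\mathbf J)/2$, where $\mathbf R$ is a uniform $T\times n$ sign matrix and
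$$T\sim(1+\eta)\frac{2n}{(1-2\gamma)\log_2n}.$$
This determines each entry of $\mathbf R\boldsymbol x$ within $6\delta$. Output any consistent data set. By Fact 4.1, the probability that some $\boldsymbol x'$ at distance more than $Dn/2$ satisfies $\|\mathbf R(\boldsymbol x-\boldsymbol x')\|_\infty\le12\delta$ is at most
$$2^n\big(C(1+\delta)/\sqrt{Dn}\big)^T=o(1).$$
The expected error is therefore at most $Dn$ for large $n$, and $\eta>0$ is arbitrary.

Second, $\overline R$ is convex, because two schemes can be run on disjoint parts of the data set.

Given $D$, part D provides $D_0\in(D,\frac12)$ with $\overline R(D_0)<1-2D_0$. Interpolating between $D_0$ and error fractions tending to zero gives
$$\overline R(D)\le1-\frac D{D_0}+\frac D{D_0}\overline R(D_0)<1-2D .$$
This completes the proof. ■
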